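# Convergence of the Hamiltonian Value Flow via a Single Test Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The Picard–Hamiltonian iteration $V_{k+1}=V_k+\tau H^{(\alpha)}(V_k)$ is the value update behind the continuous-time actor–critic method of Nguyen (2026). Its main convergence theorem bounds the error by $C_0e^{-\beta\tau k}+C_1\tau^{3/2}/(1-e^{-\beta\tau})$. The existing proof compares the iteration with a dynamic-programming semigroup through short-time stochastic expansions. We obtain the same bound, with explicit constants and for all temperatures at once, by inserting one test function into the Hamilton–Jacobi–Bellman equation. The original proof relies on two conditions that its statement omits: uniform regularity of the iterates and a bounded drift. We state both, and show by examples that the estimate fails if either is removed. For drifts of linear growth, we prove that convergence still holds locally uniformly.

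## 1. Introduction

Reinforcement learning (RL) with short or irregular decision intervals is naturally modeled by a controlled diffusion. Wang et al. (2020) formulate exploration in this model through entropy regularization, and Jia and Zhou (2023) identify the advantage rate $q$ as the quantity that ranks actions. Nguyen (2026), cited below as [N], alternates between computing $q$ from a value function $V$ and moving $V$ along the Hamiltonian determined by $q$. The central guarantee for this method is the value convergence theorem [N, Theorem 4.1].

The difficulty is that the update differentiates $V$ twice, so it is neither monotone nor a sup-norm contraction. The proof in [N] therefore introduces a second iteration, driven by the dynamic-programming semigroup, and bounds the gap between the two. This takes seven lemmas, covering Dynkin's formula, moment bounds, the Gibbs variational identity, contraction and short-time expansions. It also needs policy-averaged dynamics, and it treats hard and soft Hamiltonians separately.

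In this paper, we compare $V_k$ **directly** with the optimal value function. At a maximum of the error, the Hamilton–Jacobi–Bellman (HJB) equation forces the update to reduce that error. To reach any other point, we subtract a cone rounded at scale $\sqrt\tau$, at a cost of $O(\tau^{3/2})$. Such penalization is a standard device for viscosity solutions (Crandall and Lions, 1984; Crandall et al., 1992). Our observation is that one application of it proves the theorem.

**Contribution.** We make three contributions.

(1) We give a short deterministic proof of the value convergence bound, for every $\alpha\ge0$ and $\tau>0$.

(2) We show that the theorem is false under its printed hypotheses alone, and that neither of the two conditions implicit in its proof can be dropped.

(3) We extend the argument to drifts of linear growth and to the model-free Richardson iteration.

**Organization.** Section 2 describes the control problem. Section 3 presents the iteration and its hypotheses. Section 4 contains the main theorem with its complete proof, followed by the extensions. Related work is discussed in Appendix A. Appendices B–D treat the examples and extensions, and the main proof does not depend on them.

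## 2. Preliminaries

### 2.1 Stochastic control formulation

We work in the setting of [N, Assumptions C.1–C.3]. Actions lie in a compact metric space $\mathcal A$, which carries a finite nonzero measure $da$ when $\alpha>0$. The state in $\mathbb R^d$ follows
$$dX_t=b(X_t,a_t)\,dt+\sigma(X_t,a_t)\,dW_t .$$
For a discount $\beta>0$ and a temperature $\alpha\ge0$, the optimal value function is
$$V^{(\alpha)}(x)=\sup_\pi\mathbb E_x^\pi\int_0^\infty e^{-\beta t}\big(r(X_t,a_t)-\alpha\log\pi(a_t\mid X_t)\big)\,dt .$$

Uniformly in $a$, the reward is bounded and $L_r$-Lipschitz in $x$, the coefficients $b,\sigma$ are Lipschitz in $x$, and $\sigma\sigma^\top$ is bounded and nondegenerate. The drift has linear growth. With $\langle x\rangle:=\sqrt{1+|x|^2}$, we fix constants $G,S>0$ such that
$$|b(x,a)|\le G\langle x\rangle,\qquad \operatorname{Tr}(\sigma\sigma^\top)(x,a)\le S .$$

### 2.2 Generators and Hamiltonians

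For $V\in C^2(\mathbb R^d)$, define
$$L^aV=b(\cdot,a)\cdot\nabla V+\tfrac12\operatorname{Tr}\big(\sigma\sigma^\top(\cdot,a)\nabla^2V\big),\qquad q_V(x,a)=r(x,a)+L^aV(x)-\beta V(x).$$
The Hamiltonian is $H^{(\alpha)}(V)(x)=\mathcal Q^{(\alpha)}(q_V(x,\cdot))$, where
$$\mathcal Q^{(0)}(q)=\sup_a q(a),\qquad \mathcal Q^{(\alpha)}(q)=\alpha\log\int_{\mathcal A}e^{q(a)/\alpha}\,da\quad(\alpha>0).$$

**Notations.** We abbreviate $V^*=V^{(\alpha)}$, $H=H^{(\alpha)}$ and $\mathcal Q=\mathcal Q^{(\alpha)}$.

For every $\alpha\ge0$, the map $\mathcal Q$ is monotone and commutes with adding constants. Hence
$$\mathcal Q(q)-\mathcal Q(q')\le\sup_a\big(q(a)-q'(a)\big).\tag{1}$$

The only fact we use about $V^*$ is that it is a bounded continuous viscosity solution of the HJB equation $H(V^*)=0$. This is part of the setting of [N, Section 2.3 and Appendix C.2]; for the underlying theory, see Fleming and Soner (2006) and Tang et al. (2022). By the definition of a viscosity solution, for every $w\in C^2(\mathbb R^d)$ and sign $s\in\{1,-1\}$,
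$$s(V^*-w)\ge0\text{ on }\mathbb R^d\text{ with equality at }y\quad\Longrightarrow\quad sH(w)(y)\le0.\tag{2}$$
If $V^*\in C^2$, as [N] also asserts, then (2) is just the second-derivative test.

## 3. Formulation

### 3.1 The Picard–Hamiltonian iteration

Given $V_0$ and a step $\tau>0$, the iteration is
$$V_{k+1}=V_k+\tau H(V_k).\tag{3}$$

In [N, Lemma D.2], the one-step constant depends on bounds for the coefficients, on $\|V\|_{C^2}$, and on the Lipschitz constant of $L^aV$. The proof of the theorem then uses one constant for all iterates and keeps it fixed as $\tau\to0$. It also uses $\mathbb E_x|X_t-x|\le C\sqrt t$ with $C$ independent of $x$ [N, Lemma C.5]. That estimate holds for bounded drift, but not under linear growth alone. We make these conditions explicit, leaving out the uniform Hessian bound, which we do not need.

**Assumption 3.1 (Uniform constants).**

(a) The iterates are $C^2$, and there is $M>0$ such that, for all $k$ and $a$ and all steps $\tau$ under consideration,
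$$\|V_k\|_\infty\le M,\qquad \operatorname{Lip}(V_k)\le M,\qquad \operatorname{Lip}(L^aV_k)\le M .$$

(b) The drift is bounded: $B:=\sup_{x,a}|b(x,a)|<\infty$.

Under (a), each $q_{V_k}(\cdot,a)$ is Lipschitz with constant
$$K:=L_r+(1+\beta)M .$$
By (1), $H(V_k)$ is also $K$-Lipschitz.

### 3.2 Why both conditions are needed

**Proposition 3.2 (Failure without uniform constants).** *For every $\alpha\ge0$, both of the following occur within the setting of Section 2.*

*(i) There are a problem with $b=0$ and an initial function $V_0$ such that all iterates belong to $C_b^\infty$, but*
$$\|V_k-V^*\|_\infty\ge\tfrac12\,3^k e^{-1-2/\sqrt\tau}\qquad\text{for all }\tau>0,\ k\ge0 .$$

*(ii) There are a problem with linear drift, steps $\tau_n\to0$, and an initial function for each $n$, such that Assumption 3.1(a) holds with $M=1$ and $\|\nabla^2V_k\|_\infty\le1$, but $\|V_k-V^*\|_\infty=1$ for all $n$ and $k$.*

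Part (i) contradicts [N, Theorem 4.1] if regularity is required only of each iterate separately. Part (ii) shows that, without (b), no constant $C_1$ determined by the problem and the regularity bounds can work. Both are proved in Appendix B.

## 4. Theoretical analysis

We begin with the bound of [N, Theorem 4.1].

**Theorem 4.1 (Value function convergence).** *Let $\alpha\ge0$ and $\tau>0$. Under Assumption 3.1, the iterates (3) satisfy, for all $k\ge0$,*
$$\|V_k-V^*\|_\infty\le C_0e^{-\beta\tau k}+\frac{C_1\tau^{3/2}}{1-e^{-\beta\tau}},\tag{4}$$
*where*
$$C_0=\|V_0-V^*\|_\infty,\qquad C_1=\max\Big\{K\Big(1+\frac S2+\frac B{\sqrt\beta}\Big),\ \beta^{3/2}\big(M+\|V^*\|_\infty\big)\Big\}.$$
*In particular, $V_k\to V^*$ uniformly as $\tau\to0$ and $k\tau\to\infty$.*

**Proof.** Let $E_k=\|V_k-V^*\|_\infty$. If $\beta\tau>1$, then $E_k\le M+\|V^*\|_\infty\le C_1\tau^{3/2}$, and (4) holds. So assume $\beta\tau\le1$. Fix $k$ and a sign $s$, and put
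$$f=s(V_k-V^*),\qquad h=sH(V_k),\qquad\text{so that}\qquad f+\tau h=s(V_{k+1}-V^*).$$

**Step 1: The maximum principle.** If $\varphi\in C^2$ and $f-\varphi$ attains its maximum $c$ at $y$, then
$$h(y)\le-\beta f(y)+\sup_aL^a\varphi(y).\tag{5}$$
Indeed, $w=V_k-s(\varphi+c)$ satisfies $s(V^*-w)=\varphi+c-f\ge0$, with equality at $y$. So (2) and then (1) give
$$h(y)\le s\big(H(V_k)-H(w)\big)(y)\le\sup_a s\,(q_{V_k}-q_w)(y,a)=\sup_aL^a\varphi(y)-\beta f(y).$$

**Step 2: The test function.** Fix $x\in\mathbb R^d$ and take
$$\varphi(z)=K\tau\sqrt{\tau+|z-x|^2}.$$
Then $|\nabla\varphi|\le K\tau$ and $\nabla^2\varphi\preceq K\sqrt\tau\,I$, so
$$L^a\varphi\le K\big(B\tau+\tfrac S2\sqrt\tau\big).$$
Since $f$ is bounded and continuous and $\varphi\to\infty$ at infinity, $f-\varphi$ attains its maximum at some $y$. Maximality and the Lipschitz bound on $h$ give
$$f(x)\le f(y)-\varphi(y)+\varphi(x),\qquad \tau h(x)\le\tau h(y)+K\tau|x-y|\le\tau h(y)+\varphi(y).$$
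Adding these and applying (5),
$$f(x)+\tau h(x)\le f(y)+\tau h(y)+\varphi(x)\le(1-\beta\tau)f(y)+\varphi(x)+\tau\sup_aL^a\varphi(y).\tag{6}$$
Here $f(y)\le E_k$ and $\varphi(x)=K\tau^{3/2}$. Taking the supremum over $x$ and $s$ yields
$$E_{k+1}\le(1-\beta\tau)E_k+K\big(1+\tfrac S2+B\sqrt\tau\big)\tau^{3/2}\le e^{-\beta\tau}E_k+C_1\tau^{3/2}.$$
Summing the geometric series proves (4). The last term of (4) is $O(\sqrt\tau)$ as $\tau\to0$, which gives the convergence. $\square$

For unbounded drift, Proposition 3.2(ii) rules out a uniform estimate of this kind. Adding a barrier to the test function gives a local one.

**Theorem 4.2 (Drift of linear growth).** *Let $\alpha\ge0$ and $\beta\tau\le1$, and suppose only part (a) of Assumption 3.1. Put $N=M+\|V^*\|_\infty$ and $p=\min\{1,\beta/(G+S/2)\}$. Then, for all $k$ and $x$,*
$$|V_k(x)-V^*(x)|\le C_0e^{-\beta\tau k}+\frac K\beta\Big(1+G+\frac S2\Big)\sqrt\tau+N\big(\sqrt\tau\,\langle x\rangle\big)^p .$$
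*In particular, $V_k\to V^*$ locally uniformly as $\tau\to0$ and $k\tau\to\infty$.*

Finally, we turn to the model-free iteration of [N]. For a holding time $u>0$, let
$$q_V^u(x,a)=r(x,a)+\frac{e^{-\beta u}\,\mathbb E_x^aV(X_u)-V(x)}u,\qquad \tilde q_V^u=2q_V^{u/2}-q_V^u ,$$
where $\mathbb E_x^a$ denotes expectation under the constant action $a$.

**Theorem 4.3 (Richardson iteration).** *Let $\alpha>0$, $\beta\tau\le1$, and $V_{k+1}=V_k+\tau\mathcal Q(\tilde q^u_{V_k})$. Suppose $b,\sigma,r$ are bounded in $C_b^2$ uniformly in $a$, and the iterates are uniformly bounded in $C_b^4$. With $\varepsilon=\sup_k\|\tilde q^u_{V_k}-q_{V_k}\|_\infty$,*
$$\|V_k-V^*\|_\infty\le C_0e^{-\beta\tau k}+\frac{C\tau+\varepsilon}{\beta}.$$
*If moreover $b,\sigma$ are uniformly bounded in $C_b^4$, and $V^*$ and the iterates are uniformly bounded in $C_b^6$, then $\varepsilon\le Cu^2$ and*
$$\|\tilde q^u_{V_k}-q_{V^*}\|_\infty\le\frac8u\|V_k-V^*\|_\infty+Cu^2 .$$
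*The constant $C$ depends only on $\alpha,\beta,d$ and the stated bounds.*

These are the rates of [N, Theorem 4.2], under stronger smoothness than is assumed there. Four derivatives do not give the $O(u^2)$ Richardson bias, as we show at the end of Appendix D. Theorems 4.2 and 4.3 are proved in Appendices C and D.

## 5. Conclusion

The value convergence bound for the Hamiltonian flow follows from testing the HJB equation with one rounded cone. The argument treats all temperatures together and gives explicit constants. Like the original proof, it is conditional on uniform regularity of the iterates. This is a real stability requirement, since the iteration can diverge from smooth data for every step size.

## Appendix A. Related works

**Value flows for controlled diffusions.** The bound (4) and the Richardson iteration come from [N], whose argument is the only earlier proof of (4) known to us. Arapostathis and Borkar (2012) study value iteration as a parabolic flow in ergodic control. Tang et al. (2022) develop the viscosity theory of the soft HJB equation. Their comparison proof uses a growing barrier, the standard device that we use in Appendix C.

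**Monotone and non-monotone schemes.** The convergence theory of Barles and Souganidis (1991) and the rates of Blessing et al. (2023) concern monotone schemes, which (3) is not. The closest work in spirit is Nakano (2026), where smoothness of the approximations replaces monotonicity. Lemma 2.2 there approximates an explicit Euler step on $C^3$ functions by a max–min expression, of the kind used by Kohn and Serfaty (2010). Our inequality (6) rests on the same principle, that an Euler step is almost monotone on regular functions. It requires no representation formula.

**Penalization and residual estimates.** Deriving square-root error rates from a penalized maximum goes back to Crandall and Lions (1984). Albert et al. (2002) and Grüne and Dower (2018) bound the error of a general approximation through its Hamiltonian residual. Step 1 of our proof is the usual comparison inequality behind such estimates, and we claim no novelty for it.

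## Appendix B. Proof of Proposition 3.2

In both examples, $\beta=1$, $r=0$, $\sigma=\sqrt2\,I$, and the drift does not depend on the action. We take $\mathcal A=[0,1]$ with Lebesgue measure, so the maximal entropy is $0$. Thus, for every $\alpha\ge0$,
$$V^*=0,\qquad H(V)=\Delta V+b\cdot\nabla V-V .$$

**Part (i).** This is the classical high-frequency instability of the explicit Euler method. Let $d=1$, $b=0$ and $V_0(x)=\sum_{n\ge1}e^{-n}\cos nx$. Then
$$V_k(x)=\sum_{n\ge1}e^{-n}\big(1-\tau(1+n^2)\big)^k\cos nx .$$
Each $V_k$ lies in $C_b^\infty$, so each $L^aV_k$ is globally Lipschitz, as [N, Assumption C.3] requires. For $n=\lceil2/\sqrt\tau\,\rceil$, we have $|1-\tau(1+n^2)|\ge3$. A cosine coefficient is at most twice the sup-norm in absolute value, so
$$\|V_k\|_\infty\ge\tfrac12e^{-n}3^k\ge\tfrac12\,3^ke^{-1-2/\sqrt\tau}.$$

**Part (ii).** Let $d=2$ and $b(x)=(-x_2,x_1)$, and write $R_\theta$ for rotation by $\theta$. Here $\mathbb E_xX_t=R_tx$, so the moment bound quoted in Section 3.1 is not uniform in $x$.

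For $n\ge1$, put
$$F(x)=\int_0^{2\pi}\exp\big(i(x_1\cos t+x_2\sin t)+int\big)\,dt .$$
This function is not identically zero, being the Fourier transform of a nonzero measure on the unit circle. It is bounded with bounded derivatives of all orders, and
$$\Delta F=-F,\qquad F(R_\theta x)=e^{in\theta}F(x).$$
Let $g(x)=F(\kappa x)/\|F\|_\infty$, with $\kappa\in(0,1]$ so small that $\|\nabla g\|_\infty$ and $\|\nabla^2g\|_\infty$ are at most $1/(n+1)$. Differentiating the rotation identity at $\theta=0$ gives $b\cdot\nabla g=ing$. Hence $L^ag=(in-\kappa^2)g$.

Set
$$\mu=1+\kappa^2,\qquad \tau_n=\frac{2\mu}{\mu^2+n^2}\le\frac4{n^2},\qquad \zeta=1+\tau_n(in-\mu).$$
Then $|\zeta|^2=1-2\tau_n\mu+\tau_n^2(\mu^2+n^2)=1$. Starting from $V_0=\operatorname{Re}g$, the iterates with step $\tau_n$ are $V_k=\operatorname{Re}(\zeta^kg)$. Their gradients and Hessians are bounded by $1$, and
$$\operatorname{Lip}(L^aV_k)\le(n+1)\|\nabla g\|_\infty\le1 .$$
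Rotating $x$ changes the phase of $g(x)$ arbitrarily, so $\|V_k\|_\infty=\|g\|_\infty=1$ for every $k$. $\square$

## Appendix C. Proof of convergence under linear growth (Theorem 4.2)

Let $\chi(z)=N(\sqrt\tau\langle z\rangle)^p$. Since $0<p\le1$,
$$|\nabla\chi|\le\frac{p\chi}{\langle z\rangle},\qquad \nabla^2\chi\preceq p\chi I,\qquad\text{and so}\qquad L^a\chi\le p\big(G+\tfrac S2\big)\chi\le\beta\chi .$$
Define $m_k=\max\{0,\sup(|V_k-V^*|-\chi)\}$. Take $f,h,x,\varphi$ as in the proof of Theorem 4.1, and let $y$ maximize $f-\chi-\varphi$. As in Step 2,
$$(f+\tau h-\chi)(x)\le(f+\tau h-\chi)(y)+K\tau^{3/2}.$$

*Case 1: $\sqrt\tau\langle y\rangle\ge1$.* Then $\chi(y)\ge N\ge\|V_{k+1}-V^*\|_\infty$, so $(f+\tau h-\chi)(y)\le0$.

*Case 2: $\sqrt\tau\langle y\rangle<1$.* Then $|b(y,a)|\le G/\sqrt\tau$, so $L^a\varphi(y)\le K(G+S/2)\sqrt\tau$. Applying (5) to $\chi+\varphi$ gives
$$(f+\tau h-\chi)(y)\le(1-\beta\tau)(f-\chi)(y)+K\big(G+\tfrac S2\big)\tau^{3/2}.$$

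Together, the two cases yield
$$m_{k+1}\le(1-\beta\tau)m_k+K\big(1+G+\tfrac S2\big)\tau^{3/2}.$$
Since $m_0\le C_0$, summing the geometric series proves the theorem. $\square$

## Appendix D. Proof of model-free convergence (Theorem 4.3)

**Step 1: Value error.** The functions $q=q_{V_k}(\cdot,a)$ are bounded in $C_b^2$, uniformly in $k$ and $a$. With $\pi\propto e^{q/\alpha}$, differentiation under the integral gives
$$\nabla H(V_k)=\mathbb E_\pi\nabla q,\qquad \nabla^2H(V_k)=\mathbb E_\pi\nabla^2q+\alpha^{-1}\operatorname{Cov}_\pi(\nabla q).$$
Hence $H(V_k)\in C_b^2$ and $\|L^aH(V_k)\|_\infty\le C$.

Put $f=s(V_k-V^*)$ and $h=sH(V_k)$ as before. For $x\in\mathbb R^d$ and $\eta>0$, use the test function
$$\varphi(z)=\tau\big(h(x)-h(z)\big)+\eta\langle z-x\rangle .$$
It tends to infinity and satisfies $\tau h(x)\le\tau h(z)+\varphi(z)$ for all $z$, so (6) holds at a maximizer $y$ of $f-\varphi$. Moreover $\varphi(x)=\eta$ and $L^a\varphi\le C\tau+\eta(B+S/2)$. Letting $\eta\to0$ gives
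$$\|V_k+\tau H(V_k)-V^*\|_\infty\le(1-\beta\tau)E_k+C\tau^2 .$$
By (1), $V_{k+1}$ differs from $V_k+\tau H(V_k)$ by at most $\tau\varepsilon$. So $E_{k+1}\le(1-\beta\tau)E_k+C\tau^2+\tau\varepsilon$, and summing gives the first bound.

**Step 2: Richardson bias.** With $\psi(t)=e^{-\beta t}\,\mathbb E_x^aV(X_t)$,
$$\tilde q^u_V(x,a)=r(x,a)+\frac{4\psi(u/2)-\psi(u)-3\psi(0)}u .\tag{7}$$
It follows that $\|\tilde q_V^u-\tilde q_W^u\|_\infty\le\frac8u\|V-W\|_\infty$.

Under the additional smoothness, Dynkin's formula gives $\psi^{(j)}(t)=e^{-\beta t}\,\mathbb E_x^a[(L^a-\beta)^jV(X_t)]$ for $j\le3$. In the Taylor expansion of (7), the first-order terms give $q_V$ and the second-order terms cancel. The remainders give
$$\|\tilde q_V^u-q_V\|_\infty\le\frac{u^2}4\sup_a\|(L^a-\beta)^3V\|_\infty .$$
Taking $V=V_k$ shows $\varepsilon\le Cu^2$. Taking $V=V^*$ and using the triangle inequality gives the bound on the rates. $\square$

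**Note.** The $O(u^2)$ bias can fail for $V\in C_b^4$, contrary to [N, Lemma E.6]. Use the dynamics and discount of Proposition 3.2(i), with
$$V(x)=\sum_{j\ge1}2^{-5j}\cos(2^jx)\in C_b^4,\qquad r=V-V''\in C_b^2 .$$
Then $q_V=0$. For $u=(1+4^j)^{-1}$, formula (7) shows that the coefficient of $\cos(2^jx)$ in $\tilde q_V^u$ is
$$\frac{2^{-5j}}u\big(4e^{-1/2}-e^{-1}-2\big)\ge\frac{u^{3/2}}{20}.$$
Hence $\|\tilde q_V^u-q_V\|_\infty\ge u^{3/2}/40$ along a sequence $u\to0$.
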